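\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[total={6.4in,8.6in]{geometry}}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\Q}{\mathcal Q}
\newcommand{\ea}{\varepsilon_{\mathrm{approx}}}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\SubOpt}{SubOpt}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{\bf A Short Proof of Global Convergence for Policy Gradient in Confounded POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the suboptimality bound of Hong, Qi and Xu for offline policy gradient in confounded partially observable Markov decision processes (POMDPs), including the identification and estimation theorems on which it rests. We first show that one telescoping identity both identifies the gradient and decomposes the estimation error. We then control every min-max problem by one offset inequality, whose proof needs only symmetrization and Dudley's bound. Lastly, a known gradient domination argument gives global convergence. The resulting bounds imply the original ones, depend more mildly on the horizon, and contain no term that grows with the number of iterations. For VC classes, the original proof yields a factor $\sqrt{\log N}$ that its main statements omit. We show that this factor is necessary for gradient estimation, and that for large $N$ it can be removed from the suboptimality bound.
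\end{abstract}

\section{Introduction}

Offline reinforcement learning is confounded when the policy that collected the data could see a state that the learner cannot. \citet{hqx}, hereafter HQX, developed a policy gradient method for this setting. Their main result (Theorem 3) bounds the suboptimality of the policy obtained from $N$ trajectories and $K$ gradient steps. It rests on an identification formula (Theorem 1) and a uniform bound on the error of the estimated gradient (Theorem 2). In this paper, we prove all three results without using any lemma of HQX.

Three things make the original proof long. First, identification takes one backward induction for the value and another for the gradient, and the error decomposition takes two further nested inductions. Second, each min-max problem is analyzed by three localized uniform laws, which call for critical radii of several auxiliary classes and for a vector contraction inequality. Lastly, gradient ascent is compared with natural gradient ascent through a Kullback--Leibler potential.

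\noindent\textbf{Our main contribution:} We replace each of the first two parts by one lemma. If the value residual is multiplied by the cumulative score and added to the gradient residual, the result telescopes along a trajectory (Lemma~\ref{lem:tel}). This does the work of all four inductions. Next, both sides of the min-max analysis are instances of one scalar inequality for products of functions (Lemma~\ref{lem:offset}), and so is the final averaging step. We add the errors by the triangle inequality for an Orlicz norm. The proof thus uses no Talagrand inequality, peeling, contraction or union bound. For the third part we use the argument of \citet{ding}, which we reprove in a few lines. The explicit horizon factor in the estimation bound drops from $T^{5/2}$ to $T$, and the term of order $\sqrt K/N$ in the suboptimality bound disappears.

\section{Related work}

\noindent\textbf{Policy gradient in MDPs.} Telescoping of Bellman residuals is the idea behind the performance difference lemma of \citet{kakade}. The pairing of a value gradient with a score-weighted value appears in the doubly robust gradient estimators of \citet{huang} and \citet{kallus}, and in the error analysis of \citet{ni}. Lemma~\ref{lem:tel} is a version of this idea for bridge functions. For optimization, HQX follow \citet{liu}. The shorter route through gradient domination is due to \citet[Lemma 4.7]{ding}, building on \citet{agarwal}, and our treatment of inexact gradients is standard \citep{ajalloeian}. \citet{naskar} showed that if gradient domination holds on the whole Euclidean space, then every policy is already optimal up to the approximation error. Their observation prompted Proposition~\ref{prop:nolog}.

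\noindent\textbf{Confounded POMDP.} Bridge functions were used for policy evaluation by \citet{bennett}, \citet{shi} and \citet{miao}, and for policy learning by \citet{lu}. Later work treats model-based learning \citep{hqx2} and tabular evaluation \citep{kuang}. We know of no other proof of the theorems of HQX.

\noindent\textbf{Min-max estimation.} The estimator, and the step of testing a residual against its own conditional mean, come from \citet{dikkala}. Localization by a negative quadratic term was developed by \citet{liang}; see also \citet{zhivotovskiy} and \citet{kanade}. Covering a class of products by reweighting the measure is a classical device \citep{andrews}. Lemma~\ref{lem:offset} combines these last two techniques.

\section{Preliminaries and notations}

We number Assumptions 1--5 and Theorems 1--3 as HQX do, and refer to the appendices of their arXiv version.

The horizon is $T$, the action set $\mathcal A$ is finite, and $S_1\sim\nu_1$. At time $t$, given the past, an observation $O_t$ is drawn from a kernel depending only on the hidden state $S_t$. An action $A_t$ is then chosen. The reward $R_t\in[-1,1]$ and the next state $S_{t+1}$ are drawn from a kernel depending only on $(S_t,A_t)$. Let $H_t=(O_1,A_1,\dots,O_t,A_t)$.

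The data are $N$ independent copies of $(O_0,(O_t,A_t,R_t)_{t\le T})$. Here $O_0$ is a baseline covariate, and actions follow a behavior policy $\pi^b_t(a\mid S_t)$. A target policy uses $\pi_{\theta_t}(a\mid O_t,H_{t-1})$, with $\theta_t\in\Theta_t\subset\mathbb R^{d_t}$. Put $\Theta=\prod_t\Theta_t$, $d=\sum_td_t$ and $d_{\max}=\max_td_t$. We write $\E$ for the offline expectation and $\E^\theta$ for the expectation under $\pi_\theta$. The value is $\V(\theta)=\E^\theta\sum_tR_t$. With $\theta^*\in\Theta$ a maximizer, $\SubOpt(\theta)=\V(\theta^*)-\V(\theta)$.

For fixed $\theta$, define the score $\sigma_t$ and the cumulative score $\Sigma_t$ by
\[
\pi_t=\pi_{\theta_t}(A_t\mid O_t,H_{t-1}),\qquad \sigma_t=\nabla_{\theta_t}\log\pi_t,\qquad
\Sigma_t=(\sigma_1,\dots,\sigma_t,0,\dots,0)\in\mathbb R^d,
\]
with $\Sigma_0=0$. As in the proofs of HQX, action probabilities are positive, scores are integrable, and we may differentiate under the integral sign. The density of the trajectory up to $R_t$ depends on $\theta$ only through $\pi_1\cdots\pi_t$, whose gradient is $\pi_1\cdots\pi_t\Sigma_t$. Hence
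\begin{equation}\label{eq:pg}
\nabla\V(\theta)=\sum_{t=1}^T\E^\theta[R_t\Sigma_t].
\end{equation}

\noindent\textbf{Notations.} $P$ and $P_N$ are the offline and empirical measures of a trajectory. The Euclidean, $L^2(P)$ and $L^2(P_N)$ norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_N$. Estimated functions are held fixed inside $\E$. Unless stated otherwise, $c$ and $\lesssim$ stand for constants depending only on the numbers $G,\lambda,\beta,\tilde\beta,R_\Theta$ introduced below. As usual, we take suprema to be measurable and minima to be attained.

\section{Policy gradient identification}

Let $X_t=(A_t,H_{t-1},O_0)$. Consider functions $b_t=(g_t,v_t)$ of $(A_t,O_t,H_{t-1})$ with values in $\mathbb R^d\times\mathbb R$, and set $b_{T+1}=0$. A bar denotes summation over the action, so $\bar b_t=\sum_ab_t(a,O_t,H_{t-1})$. The residual at time $t$ is
\begin{equation}\label{eq:m}
m_t=m_t(b_t,b_{t+1},\theta)=
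\begin{pmatrix}
g_t-\pi_t\bar g_{t+1}-(R_t+\bar v_{t+1})\nabla_\theta\pi_t\\
v_t-\pi_t(R_t+\bar v_{t+1})
\end{pmatrix}.
\end{equation}

\begin{assumption}\label{as:1}
Under $P$, $O_0\indep(O_t,O_{t+1},R_t)\mid S_t,A_t,H_{t-1}$ for every $t$.
\end{assumption}

\begin{assumption}[Bridge functions]\label{as:2}
For each $\theta$ there are functions $b^\theta_t=(g^\theta_t,v^\theta_t)$ for which the terms in \eqref{eq:m} are integrable and $\E[m_t\mid X_t]=0$ for every $t$.
\end{assumption}

\begin{assumption}[Completeness]\label{as:3}
For every $t$, if $\E[h(S_t,A_t,H_{t-1})\mid X_t]=0$ almost surely, then $h(S_t,A_t,H_{t-1})=0$ almost surely.
\end{assumption}

\begin{theorem}[Policy gradient identification]\label{thm:id}
Under Assumptions \ref{as:1}--\ref{as:3}, $\nabla\V(\theta)=\E\bar g^\theta_1$ and $\V(\theta)=\E\bar v^\theta_1$ for every $\theta\in\Theta$.
\end{theorem}

Behind this theorem is an identity that holds whether or not the $b_t$ are bridge functions. Let $p^\theta_t$ and $p^b_t$ be the densities of $(S_t,H_{t-1})$ under $\pi_\theta$ and $\pi^b$. Define a weight, and a linear map on $\mathbb R^d\times\mathbb R$, by
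\[
w_t=\frac{p^\theta_t(S_t,H_{t-1})}{p^b_t(S_t,H_{t-1})\,\pi^b_t(A_t\mid S_t)},\qquad
\Gamma_t(g,v)=(g+v\Sigma_t,\ v).
\]

\begin{lemma}[Telescoping identity]\label{lem:tel}
For every $\theta$ and all bounded $b_1,\dots,b_T$,
\[
\E\bar b_1-\big(\nabla\V(\theta),\V(\theta)\big)=\sum_{t=1}^T\E[w_t\,\Gamma_{t-1}m_t].
\]
\end{lemma}

Both statements are proved in Appendix~\ref{app:id}.

\section{Policy gradient estimation and optimization}\label{sec:alg}

We recall the method of HQX.

\noindent\textbf{Min-max estimation procedure.} Choose bridge classes $\B^{(t)}=\prod_{j\le d+1}\B^{(t)}_j$ and test classes $\F^{(t)}=\prod_{j\le d+1}\F^{(t)}_j$, with $\B^{(T+1)}=\{0\}$. The coordinate classes in the first $t-1$ parameter blocks are $\{0\}$, which needs no separate treatment. Starting from $\hat b^\theta_{T+1}=0$, solve for $t=T,\dots,1$
\begin{equation}\label{eq:minmax}
\hat b^\theta_t\in\argmin_{b\in\B^{(t)}}\sup_{f\in\F^{(t)}}
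P_N\big[m_t(b,\hat b^\theta_{t+1},\theta)^\top f(X_t)-\lambda\|f(X_t)\|^2\big]
+\mu_N\|b\|^2_{\B}-\xi_N\|f\|^2_{\F}.
\end{equation}
Here $\mu_N,\xi_N\ge0$, and each squared functional norm is a sum over coordinates. The estimate $\widehat{\nabla\V}(\theta)$ consists of the first $d$ coordinates of $P_N\sum_a\hat b^\theta_1(a,O_1)$.

\noindent\textbf{Policy optimization.} Iterate $\theta^{(k+1)}=\theta^{(k)}+\eta\widehat{\nabla\V}(\theta^{(k)})$, and output $\hat\theta$ drawn uniformly from $\theta^{(0)},\dots,\theta^{(K-1)}$.

\section{Theoretical results}

\subsection{Statistical error for policy gradient}

\begin{assumption}\label{as:4}
For all $t$, $\theta\in\Theta$, $b_t\in\B^{(t)}$, $b_{t+1}\in\B^{(t+1)}$ and $f\in\F^{(t)}$:\\
(a) $\|w_t\|_2\le C_{\pi^b}$.\\
(b) Some $b^*_t\in\B^{(t)}$ satisfies $\E[m_t(b^*_t,b_{t+1},\theta)\mid X_t]=0$.\\
(c) $\E[m_t(b_t,b_{t+1},\theta)\mid X_t]\in\F^{(t)}$, and $rf\in\F^{(t)}$ for $|r|\le1$.\\
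(d) $\|\bar b_t\|\le M_\B$ and $\|f\|\le M_\F$ everywhere.\\
(e) Every coordinate of $\sigma_t$ is bounded by $G$ in absolute value.
\end{assumption}

HQX prove their Theorem 2 under further conventions, which are stated or used in their appendix. We adopt them and list them here.
\begin{itemize}
\item[(C1)] $M_\B,M_\F\ge1$, and $M_\B$ also bounds each coordinate of $b_t$ (their Appendix F.3). We put $M=M_\B+M_\F$.
\item[(C2)] The ill-posedness constant $\tau_{\max}\ge1$ applies to differences (their Appendix F.2). That is, $\|b-b'\|_2\le\tau_{\max}\|\E[b-b'\mid X_t]\|_2$ for $b,b'\in\B^{(t)}_j$.
\item[(C3)] Each $\Theta_t$ lies in a ball of radius $R_\Theta$. The maps $\theta_t\mapsto\pi_t$ and $\theta_t\mapsto\sigma_t$ are Lipschitz with constants $\tilde\beta$ and $\beta$ (their Appendix F.3 and Assumptions 8 and 5(a)).
\item[(C4)] $\lambda>0$ is fixed, and $\mu_N\sup\|b_j\|^2_\B+\xi_N\sup\|f_j\|^2_\F\le M^2\gamma/N$ in each coordinate $j$, with $\gamma$ as below. Their Appendix F.3 treats the case $\mu_N=\xi_N=0$, $\lambda<2/3$.
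\end{itemize}

The theorem involves a complexity $\gamma$, which HQX quantify by VC dimension or metric entropy. We use entropy. Let $\mathcal N$ denote covering numbers, with centers in the set being covered, and put
\[
I(\mathcal G,\delta)=\int_0^1\sup_Q\sqrt{\log\mathcal N\big(u\delta,\{h\in\mathcal G:\|h\|_{L^2(Q)}\le\delta\},L^2(Q)\big)}\,du,
\]
where $Q$ ranges over finitely supported probability measures. Let $\gamma\ge1$ be any number such that, for all $t$ and $j$,
\begin{equation}\label{eq:gamma}
I(\B^{(t)}_j,M_\B),\quad I(\bar\B^{(t)}_j,M_\B),\quad I(\F^{(t)}_j,M_\F),\quad
I\big(\F^{(t)}_j,M_\F\sqrt{\gamma/N}\big)\ \le\ \sqrt\gamma ,
\end{equation}
where $\bar\B=\{\bar b:b\in\B\}$. For linear classes of dimension $p$ one can take $\gamma\asymp p$, which is the value given by HQX. For VC-subgraph classes of index $p$ one can take $\gamma\asymp p\log(2N|\mathcal A|)$. Both facts are checked in Appendix~\ref{app:further}.

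\begin{theorem}[Policy gradient estimation error]\label{thm:est}
Under Assumptions \ref{as:1}--\ref{as:4} and (C1)--(C4), for every $N$ and $\zeta\in(0,1)$, with probability at least $1-\zeta$,
\begin{equation}\label{eq:est}
\sup_{\theta\in\Theta}\|\widehat{\nabla\V}(\theta)-\nabla\V(\theta)\|\le
e_N:=c\,\tau_{\max}C_{\pi^b}TM\sqrt{\frac{d(\gamma+d_{\max})\log(2/\zeta)}N}.
\end{equation}
In particular, we obtain the bound of HQX,
\[
e_N\lesssim\tau_{\max}C_{\pi^b}T^{5/2}M_\B M_\F\,d\sqrt{\frac{\gamma\log(2T/\zeta)}N}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:est}. For linear classes the rate is $N^{-1/2}$ with no logarithm. For VC classes a factor $\sqrt{\log N}$ enters through $\gamma$. The same factor appears in the proof of HQX and in their Theorem 4. It cannot be dropped, so $\gamma$ cannot be read as the VC index alone.

\begin{proposition}\label{prop:log}
There is a model with $T=d=1$ and fixed VC-subgraph classes, satisfying the hypotheses of Theorem~\ref{thm:est}, in which the left side of \eqref{eq:est} exceeds $0.03\sqrt{\log N/N}$ with probability tending to one.
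\end{proposition}

\subsection{Suboptimality}

\begin{assumption}\label{as:5}
(a) $\sigma_t$ is $\beta$-Lipschitz in $\theta_t$.\\
(b) For some $\mu>0$ and all $t$ and $\theta$, every eigenvalue of $F_t=\E^\theta[\sigma_t\sigma_t^\top]$ is at least $\mu$.\\
(c) $\nabla\V$ is $L$-Lipschitz.
\end{assumption}

For fixed $\theta$, define the value-to-go and the advantage by
\[
V_t=\E^\theta\Big[\sum_{i\ge t}R_i\,\Big|\,S_t,O_t,H_{t-1}\Big],\qquad
\mathbb A_t=\E^\theta\Big[\sum_{i\ge t}R_i\,\Big|\,S_t,H_t\Big]-V_t .
\]
Let $\omega_t$ minimize $\E^\theta(\mathbb A_t-\omega_t^\top\sigma_t)^2$, and let $Y^\theta_t=\mathbb A_t-\omega_t^\top\sigma_t$. The transferred compatible function approximation error is
\[
\ea=\sup_{\theta\in\Theta}\sum_{t=1}^T\big(\E^{\theta^*}[(Y^\theta_t)^2]\big)^{1/2}.
\]
As in Appendix G of HQX, the step size is $\eta=1/(4L)$. We take $\Theta$ to be convex and the iterates to remain in $\Theta$. This is implicit there, since the update is not projected and Taylor's formula is applied between iterates.

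\begin{theorem}[Suboptimality]\label{thm:sub}
Under Assumptions \ref{as:1}--\ref{as:5} and (C1)--(C4), with probability at least $1-\zeta$, for all $K$,
\begin{equation}\label{eq:sub}
\frac1K\sum_{k<K}\big(\SubOpt(\theta^{(k)})-\ea\big)_+\le\frac{G\sqrt d}\mu\Big(4\sqrt{\frac{LT}K}+e_N\Big).
\end{equation}
Suppose, as HQX do, that $L\lesssim T^4$ and $M_\B\lesssim T^2$, and absorb $M_\F$ and $\gamma$ into the constants. With $\ell=\log(2T/\zeta)$, their bound follows:
\begin{multline}\label{eq:hqx}
\min_{k<K}\SubOpt(\theta^{(k)})-\ea\\
\lesssim\Big(1+\frac1\mu\Big)\bigg(\frac{\sqrt d\,T^{4.5}}{\sqrt K}
+\tau_{\max}C_{\pi^b}T^{5.5}d\sqrt{\frac\ell N}
+\sqrt K\,\tau_{\max}^2C_{\pi^b}^2T^{9.5}\frac{d^{2.5}\ell}N\bigg).
\end{multline}
Moreover, for any choice of $K$, and in particular for $K\asymp N$,
\begin{equation}\label{eq:op}
\SubOpt(\hat\theta)\le\ea+O_P\bigg(\frac{\tau_{\max}C_{\pi^b}T^3d^{1.5}}{\mu\sqrt N}+\frac{\sqrt d\,T^{2.5}}{\mu\sqrt K}\bigg).
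\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:sub}. The two powers of $T$ in \eqref{eq:op} replace $T^{9.5}$ and $T^{4.5}$ in the corresponding statement of HQX.

For VC classes $\gamma$ is not a constant. However, HQX define $\lesssim$ as an inequality for all sufficiently large indices, and in that sense \eqref{eq:hqx} still holds as written.

\begin{proposition}\label{prop:nolog}
In Theorem~\ref{thm:sub}, fix the model, the classes and $\zeta$, and let $\gamma=o(\sqrt N)$. Then there is $N_0$ such that, for $N\ge N_0$, with probability at least $1-\zeta$, \eqref{eq:hqx} holds for all $K$ with a constant that does not involve $\gamma$.
\end{proposition}

The two propositions are proved in Appendix~\ref{app:further}. The three theorems do not depend on them.

\section{Discussion and limitations}

We have derived the guarantees of HQX from one identity, one deviation inequality and gradient domination. The hypotheses remain strong: they include full coverage, closedness of both classes and finite ill-posedness. The threshold $N_0$ in Proposition~\ref{prop:nolog} depends on the model and can be very large, so \eqref{eq:sub} is the bound to use at a given sample size. We do not reprove the supplementary Theorem 5 of HQX, which assumes decay of kernel eigenvalues. Appendix~\ref{app:further} obtains the same power of $N$ under the corresponding uniform entropy condition.

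\section*{Appendix}
\appendix

\section{Definitions and auxiliary lemmas}

For $k=1,2$, the Orlicz norm $\|Z\|_{\psi_k}$ is the infimum of the numbers $s>0$ for which $\exp(|Z/s|^k)$ has mean at most $2$. We have $\|Z^2\|_{\psi_1}=\|Z\|_{\psi_2}^2$. By Markov's inequality, $|Z|\le\|Z\|_{\psi_1}\log(2/\zeta)$ with probability at least $1-\zeta$.

The proofs of the theorems import one result, Dudley's bound \citep[Corollary 2.2.5 and Lemma 2.2.7]{vw}. Fix a sample $z_1,\dots,z_N$, let $\epsilon_n$ be independent uniform signs, and write $P_N\epsilon h=N^{-1}\sum_n\epsilon_nh(z_n)$. If $0\in\mathcal H$ and $\|h\|_N\le r$ on $\mathcal H$, then for an absolute constant $c$,
\begin{equation}\label{eq:dudley}
\Big\|\sup_{h\in\mathcal H}|P_N\epsilon h|\Big\|_{\psi_2}\le\frac c{\sqrt N}\int_0^r\sqrt{1+\log\mathcal N(s,\mathcal H,L^2(P_N))}\,ds .
\end{equation}

\begin{lemma}[Offset inequality]\label{lem:offset}
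Let $\Q$ and $\F$ be classes of bounded real functions, with $|q|\le B$ on $\Q$ and $r\F\subset\F$ for $0\le r\le1$. Suppose that $I(\Q,B)\le\sqrt D$ and $I(\F,\delta)\le\sqrt D$, where $D\ge1$ and $0<\delta\le B\sqrt{D/N}$. For $a>0$ let
\[
\Delta=\sup_{q\in\Q,\,f\in\F}\big\{(P_N-P)(qf)-a(P_N+P)f^2\big\}.
\]
Then $\|\Delta\|_{\psi_1}\le c(a+1/a)B^2D/N$ for an absolute constant $c$.
\end{lemma}

\begin{proof}
All suprema below are nonnegative because $0\in\F$.

\emph{Symmetrization.} By Jensen's inequality, replacing $P$ by the empirical measure $P_N'$ of an independent sample can only increase $\|\Delta\|_{\psi_1}$. Exchange the $n$th points of the two samples whenever $\epsilon_n=-1$. This preserves their joint law and the sum $P_N+P_N'$. Splitting the supremum between the two samples gives
\[
\|\Delta\|_{\psi_1}\le2\|\Xi\|_{\psi_1},\qquad \Xi=\sup_{q,f}\big\{P_N\epsilon qf-a\|f\|_N^2\big\}.
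\]

\emph{Scaling.} Let $\mathcal H=\{qf:q\in\Q,\ f\in\F,\ \|f\|_N\le\delta\}$ and $W=\delta^{-1}\sup_{\mathcal H}|P_N\epsilon h|$. Given $f$, put $s=\max(\delta,\|f\|_N)$. Then $(\delta/s)qf\in\mathcal H$, so $P_N\epsilon qf\le Ws\le W^2/(4a)+as^2$. Since $s^2\le\delta^2+\|f\|_N^2$,
\[
\Xi\le W^2/(4a)+a\delta^2 .
\]

\emph{Covering.} Fix the sample and take a $u\delta$-net $\{f_k\}$ of $\{f\in\F:\|f\|_N\le\delta\}$. For each $k$, take a $uB$-net of $\Q$ under the probability measure proportional to $f_k^2\,dP_N$; if $\|f_k\|_N=0$, take any one element of $\Q$. For $qf\in\mathcal H$, the corresponding net points $f_k$ and $q'$ satisfy
\[
\|qf-q'f_k\|_N\le B\|f-f_k\|_N+\|(q-q')f_k\|_N\le2uB\delta .
\]
Thus the integral in \eqref{eq:dudley}, with $r=B\delta$, is at most $2B\delta(1+2\sqrt D)$. So $\|W\|_{\psi_2}\le cB\sqrt{D/N}$ for every fixed sample, and hence unconditionally. Insert this in the bound on $\Xi$.
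\end{proof}

\section{Proofs for policy gradient identification}\label{app:id}

\begin{proof}[Proof of Lemma~\ref{lem:tel}]
Since $\nabla_\theta\pi_t=\pi_t(\Sigma_t-\Sigma_{t-1})$, definition \eqref{eq:m} gives
\[
\Gamma_{t-1}m_t=\Gamma_{t-1}b_t-\pi_t\big\{R_t(\Sigma_t,1)+\Gamma_t\bar b_{t+1}\big\}.
\]
Write $\E^\theta_t=\E^\theta[\,\cdot\mid S_t,H_{t-1}]$. For a function $\phi$ of $(H_t,R_t,O_{t+1})$,
\[
\sum_a\E[\phi\mid S_t,H_{t-1},A_t=a]=\E^\theta_t[\phi/\pi_t],
\]
because both sides sum over the action and integrate against the same observation, reward and transition kernels. Also $\E^\theta_t[b_t/\pi_t]=\E^\theta_t\bar b_t$, and $\Gamma_{t-1}$ depends only on $H_{t-1}$. With $U_t=\Gamma_{t-1}\bar b_t$, we obtain
\begin{equation}\label{eq:step}
\sum_a\E[\Gamma_{t-1}m_t\mid S_t,H_{t-1},A_t=a]=\E^\theta_t\big[U_t-U_{t+1}-R_t(\Sigma_t,1)\big].
\end{equation}
Apply $\E^\theta$, which turns the left side into $\E[w_t\Gamma_{t-1}m_t]$, and sum over $t$. The right side telescopes. The lemma follows from $U_{T+1}=0$, $\E^\theta U_1=\E\bar b_1$ and \eqref{eq:pg}.
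\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
By Assumption~\ref{as:1}, $\E[m_t\mid S_t,X_t]=\E[m_t\mid S_t,A_t,H_{t-1}]$. Conditioning on $X_t$ and using Assumption~\ref{as:3}, we get
\begin{equation}\label{eq:lift}
\E[m_t\mid X_t]=0\quad\Longrightarrow\quad\E[m_t\mid S_t,A_t,H_{t-1}]=0 .
\end{equation}
Identity \eqref{eq:step} needs only conditional integrability, so it applies to the bridge functions even if they are unbounded. Its left side vanishes by \eqref{eq:lift}. Thus $u_t=\E^\theta_tU_t$ satisfies $u_t=\E^\theta_t[R_t(\Sigma_t,1)+u_{t+1}]$, with $u_{T+1}=0$. So each $u_t$ is integrable under $\pi_\theta$, and
\[
\E\bar b^\theta_1=\E^\theta u_1=\sum_t\E^\theta[R_t(\Sigma_t,1)]=\big(\nabla\V(\theta),\V(\theta)\big).\qedhere
\]
\end{proof}

\section{Proofs for policy gradient estimation}\label{app:est}

For a given $\theta$, write $\hat b_t=\hat b_t^\theta$, and let $b_t^*$ be supplied by Assumption~\ref{as:4}(b) with $b_{t+1}=\hat b_{t+1}$. Put $\hat m_t=m_t(\hat b_t,\hat b_{t+1},\theta)$ and $m^*_t=m_t(b^*_t,\hat b_{t+1},\theta)$. Then
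\begin{equation}\label{eq:star}
\hat m_t=m_t^*+(\hat b_t-b_t^*),\qquad \E[m_t^*\mid X_t]=0 .
\end{equation}
For $1\le t\le T$ and $j\le d+1$, define
\[
\rho_{t,j}=\sup_{\theta\in\Theta}\big\|\E[\hat m_{t,j}\mid X_t]\big\|_2,\qquad
\rho_{0,j}=\sup_{b\in\B_j^{(1)}}|(P_N-P)\bar b| .
\]

\subsection{One-step estimation}

\begin{lemma}\label{lem:one}
$\|\rho_{t,j}\|_{\psi_2}\lesssim M\sqrt{(\gamma+d_{\max})/N}$ for $0\le t\le T$ and $j\le d+1$.
\end{lemma}

\begin{proof}
For $t=0$, apply Lemma~\ref{lem:offset} with $\Q=\bar\B^{(1)}_j$, $B=M_\B$, $D\asymp\gamma$, $a=1$, and $\F$ the class of all constants. Here $\Delta=\rho_{0,j}^2/8$, which proves the claim.

Let $t\ge1$ and $\F=\F_j^{(t)}$. Let $\mathcal R$ be the class of all residuals $m_{t,j}(b_t,b_{t+1},\theta)$ with $b_t\in\B^{(t)}$, $b_{t+1}\in\B^{(t+1)}$ and $\theta\in\Theta$. Put
\[
\Q=\big\{m-\tfrac\lambda2f,\ \ \tfrac{3\lambda}2f-m\ :\ m\in\mathcal R,\ f\in\F\big\}.
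\]
A member of either type is determined by $\theta_t$ and the four functions $b_{t,j},\bar b_{t+1,j},\bar v_{t+1},f$. By (C3) and Assumption~\ref{as:4}(e), $\pi_t$ and each of its partial derivatives are bounded and Lipschitz in $\theta_t$, with constants $\lesssim1$. So \eqref{eq:m} gives a number $B=cM\ge M$ with two properties. First, $|q|\le B$ on $\Q$. Second, if $\theta_t$ moves by at most $u$ and the four functions move by at most $uM$ in $L^2(Q)$, then $q$ moves by at most $uB$ in $L^2(Q)$. Since $\Theta_t$ has a $u$-net of size at most $(1+2R_\Theta/u)^{d_t}$, multiplying the sizes of the nets and using \eqref{eq:gamma} gives $I(\Q,B)\le1+4\sqrt\gamma+c\sqrt{d_t}$.

Lemma~\ref{lem:offset} therefore applies with $a=\lambda/2$, $\delta=M_\F\sqrt{\gamma/N}$ and $D\asymp\gamma+d_{\max}$. It gives $\|\Delta\|_{\psi_1}\lesssim M^2(\gamma+d_{\max})/N$. Inserting the two types of $q$ in the definition of $\Delta$, we find for all $m\in\mathcal R$ and $f\in\F$ that
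\begin{equation}\label{eq:sandwich}
P(mf)-2\lambda Pf^2-\Delta\ \le\ P_N(mf-\lambda f^2)\ \le\ P(mf)+\Delta .
\end{equation}

Let $J(m)=\sup_{f\in\F}P_N(mf-\lambda f^2)$. The classes are products and the objective in \eqref{eq:minmax} is a sum over coordinates, so each coordinate of $\hat b_t$ solves its own min-max problem. By (C4), the upper bound in \eqref{eq:sandwich}, and \eqref{eq:star},
\[
J(\hat m_{t,j})\le J(m^*_{t,j})+M^2\gamma/N\le\Delta+M^2\gamma/N .
\]
Now put $h=\E[\hat m_{t,j}\mid X_t]$ and $r=1/(1+4\lambda)$. Then $rh\in\F$ by Assumption~\ref{as:4}(c), and the lower bound in \eqref{eq:sandwich} gives
\[
J(\hat m_{t,j})\ge(r-2\lambda r^2)\|h\|_2^2-\Delta\ge\tfrac r2\|h\|_2^2-\Delta .
\]
As $\Delta$ does not depend on $\theta$, we conclude that $\rho_{t,j}^2\le(2/r)(2\Delta+M^2\gamma/N)$. Take $\psi_1$ norms.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:est}}

Apply Lemma~\ref{lem:tel} to $\hat b_1,\dots,\hat b_T$. The factor $w_t\Gamma_{t-1}$ depends only on $(S_t,A_t,H_{t-1})$. By \eqref{eq:lift} and \eqref{eq:star}, the $t$th summand therefore equals $\E[w_t\Gamma_{t-1}(\hat b_t-b_t^*)]$. By (C2) and \eqref{eq:star}, $\|\hat b_{t,j}-b^*_{t,j}\|_2\le\tau_{\max}\rho_{t,j}$. Each coordinate of $\Sigma_{t-1}$ is bounded by $G$. Hence, by the Cauchy--Schwarz inequality, for every $\theta$ and $j\le d$,
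\[
\big|\widehat{\nabla\V}(\theta)_j-\nabla\V(\theta)_j\big|\le
Z_j:=\rho_{0,j}+C_{\pi^b}\tau_{\max}\sum_{t=1}^T(\rho_{t,j}+G\rho_{t,d+1}).
\]
Note that $C_{\pi^b}\ge\E w_t=|\mathcal A|\ge1$. Lemma~\ref{lem:one} and the triangle inequality give
\[
\Big\|\sum_{j\le d}Z_j^2\Big\|_{\psi_1}\le\sum_{j\le d}\|Z_j\|_{\psi_2}^2\lesssim d\,(C_{\pi^b}\tau_{\max}TM)^2\,\frac{\gamma+d_{\max}}N .
\]
Markov's inequality now yields \eqref{eq:est}. The second assertion follows from $M\le2M_\B M_\F$ and $\gamma+d_{\max}\le2\gamma d$.\qed

\section{Proofs for suboptimality}\label{app:sub}

Put $\kappa=G\sqrt d/\mu$.

\begin{lemma}[Gradient domination]\label{lem:dom}
For $\theta,\theta'\in\Theta$,
\begin{equation}\label{eq:dom}
\Big|\V(\theta')-\V(\theta)-\sum_t\E^{\theta'}Y_t^\theta\Big|\le\kappa\|\nabla\V(\theta)\| .
\end{equation}
In particular, $\SubOpt(\theta)\le\ea+\kappa\|\nabla\V(\theta)\|$.
\end{lemma}

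\begin{proof}
All scores and advantages are computed at $\theta$. The law of $(R_t,S_{t+1},O_{t+1})$ given $(S_t,H_t)$ does not depend on the policy, so $\mathbb A_t=\E^{\theta'}[R_t+V_{t+1}-V_t\mid S_t,H_t]$, where $V_{T+1}=0$. Take expectations and sum over $t$. With $\omega=(\omega_1,\dots,\omega_T)$, this gives
\[
\V(\theta')-\V(\theta)=\sum_t\E^{\theta'}\mathbb A_t=\sum_t\E^{\theta'}Y^\theta_t+\omega^\top\E^{\theta'}\Sigma_T .
\]
Since $\E^\theta[\sigma_t\mid S_t,O_t,H_{t-1}]=0$, formula \eqref{eq:pg} and the normal equations for $\omega_t$ give
\[
\nabla_{\theta_t}\V(\theta)=\E^\theta\Big[\sigma_t\sum_{i\ge t}R_i\Big]=\E^\theta[\sigma_t\mathbb A_t]=F_t\omega_t .
\]
So $\|\omega\|\le\|\nabla\V(\theta)\|/\mu$, while $\|\Sigma_T\|\le G\sqrt d$. This proves \eqref{eq:dom}. For the last claim, take $\theta'=\theta^*$ and use the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
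Work on the event \eqref{eq:est}. Let $x_k$ and $\hat x_k$ be the true and estimated gradients at $\theta^{(k)}$. By $L$-smoothness and $L\eta\le1$,
\[
\V(\theta^{(k+1)})-\V(\theta^{(k)})\ge\eta\,x_k^\top\hat x_k-\frac\eta2\|\hat x_k\|^2
=\frac\eta2\big(\|x_k\|^2-\|x_k-\hat x_k\|^2\big).
\]
Sum over $k$, and use $|\V|\le T$ and $\eta=1/(4L)$, to get
\begin{equation}\label{eq:stat}
\frac1K\sum_{k<K}\|x_k\|^2\le\frac{16LT}K+e_N^2 .
\end{equation}
Lemma~\ref{lem:dom} and the Cauchy--Schwarz inequality now give \eqref{eq:sub}.

Under the stated scalings, the right side of \eqref{eq:sub} is at most a constant times
\[
\frac1\mu\bigg(\frac{\sqrt d\,T^{2.5}}{\sqrt K}+\tau_{\max}C_{\pi^b}T^3d^{1.5}\sqrt{\frac{\log(2/\zeta)}N}\bigg).
\]
Markov's inequality over the draw of $\hat\theta$ gives \eqref{eq:op}. The first term here is at most the first term in \eqref{eq:hqx}. The second is at most $\tau_{\max}C_{\pi^b}T^7d^{1.5}\sqrt{\ell/N}$. That is the geometric mean of the first and third terms in \eqref{eq:hqx}, and so is at most their sum. This proves \eqref{eq:hqx}.
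\end{proof}

\noindent\textbf{Remark.} Theorem~\ref{thm:sub} also holds when $\Theta=\mathbb R^d$, which (C3) excludes, because then $\SubOpt\le\ea$ everywhere \citep[Theorem 3.5]{naskar}. Indeed, suppose that $\SubOpt(\theta)-\ea=h>0$. By Lemma~\ref{lem:dom}, every step of exact gradient \emph{descent} from $\theta$, with step size $1/L$, lowers $\V$ by at least $h^2/(2L\kappa^2)$. This contradicts $\V\ge-T$.

\section{Further results related to Theorems \ref{thm:est} and \ref{thm:sub}}\label{app:further}

\subsection{Examples of function classes}

\noindent\textbf{Linear classes.} A subset of a ball of radius $\delta$ in dimension $p$ has a $u\delta$-net of size at most $(1+2/u)^p$. So $I(\mathcal G,\delta)\lesssim\sqrt p$ for every $\delta$ if $\mathcal G$ spans a space of dimension at most $p$. The map $b\mapsto\bar b$ is linear, so $\gamma\asymp p$ satisfies \eqref{eq:gamma}.

\noindent\textbf{VC classes.} A VC-subgraph class $\mathcal G$ of index $p$, bounded by $B$, has $\mathcal N(uB,\mathcal G,L^2(Q))\le(c/u)^{2p}$ for $0<u<1$ \citep[Theorem 2.6.7]{vw}. A subset can be covered by as many of its own points at twice the radius. Thus $I(\mathcal G,\delta)^2\lesssim p\log(2N)$ for $\delta\ge B/\sqrt N$. Also $\|\bar b\|_{L^2(Q)}\le|\mathcal A|\,\|b\|_{L^2(\mathrm{Unif}(\mathcal A)\otimes Q)}$. Hence $\gamma\asymp p\log(2N|\mathcal A|)$ satisfies \eqref{eq:gamma}.

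\noindent\textbf{Nonparametric classes.} Suppose that every class in \eqref{eq:gamma}, with its bound $B$, has $\sup_Q\log\mathcal N(uB,\mathcal G,L^2(Q))\lesssim u^{-1/\alpha}$ for some $\alpha>1/2$. Then $I(\mathcal G,\delta)^2\lesssim(B/\delta)^{1/\alpha}$, with a constant depending on $\alpha$. We can take $\gamma\asymp N^{1/(2\alpha+1)}$, and the rate in Theorem~\ref{thm:est} is $N^{-\alpha/(2\alpha+1)}$.

In all three cases $\gamma=o(\sqrt N)$, so Proposition~\ref{prop:nolog} applies.

\subsection{Proof of Proposition~\ref{prop:log}}

Let $S_1=O_1=O_0$ be uniform on $[0,1]$. Let $\mathcal A=\{\pm1\}$, let $\pi^b$ be uniform, and let $\pi_\theta(a\mid o)=(1+a\theta)/2$ for $|\theta|\le1/2$. Put $R_1=A_1y$, where $y+0.01$ is an independent Bernoulli variable with mean $0.01$. Then $\V\equiv0$. Take $\mu_N=\xi_N=0$. In each coordinate, let the bridge class be the constants in $[-1,1]$. Let the test class consist of the functions $r\mathbf 1\{O_0\in E\}$, with $E$ an interval and $|r|\le1+1/\lambda$. The conditional mean of a residual is the constant $b$, so all hypotheses hold, with $b^*=0$, $\tau_{\max}=1$ and $C_{\pi^b}=2$.

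A constant gradient bridge $x/2$ gives the gradient estimate $x$ and the residual $(x-y)/2$. Order the sample by $O_0$, which leaves the $y_n$ independent and identically distributed. Put
\[
\phi_\pm(x)=\max_C\ \pm|C|^{-1/2}\sum_{n\in C}(y_n-x),
\]
where $C$ ranges over nonempty blocks of consecutive indices. For each interval, the best $r$ has $|r|\le3/(4\lambda)$ and is feasible. So the supremum in \eqref{eq:minmax} for this coordinate equals $\max(\phi_+,\phi_-)^2/(16\lambda N)$. The function $\phi_+$ is strictly decreasing, $\phi_-$ is strictly increasing, and they cross in $[-1,1]$. The estimate $\hat x$ is therefore the crossing point. Both functions are $\sqrt N$-Lipschitz, so
\[
|\hat x|\ge\frac{\phi_+(0)-\phi_-(0)}{2\sqrt N}.
\]

Let $k=\lceil\log N/(2\log100)\rceil$. Each of $\lfloor N/k\rfloor$ disjoint blocks of length $k$ consists entirely of Bernoulli successes with probability at least $0.01/\sqrt N$. With probability tending to one some block does, and then $\phi_+(0)\ge0.99\sqrt k\ge0.32\sqrt{\log N}$. On the other hand, Chernoff's lower tail bound gives $\Pr(\sum_Cy_n\le-s\sqrt{|C|})\le e^{-50s^2}$. There are at most $N^2$ blocks, so $\phi_-(0)\le0.25\sqrt{\log N}$ with probability at least $1-1/N$. On these two events, $|\hat x|\ge0.035\sqrt{\log N/N}$.\qed

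\subsection{Proof of Proposition~\ref{prop:nolog}}

We first find $s_0>0$ such that $\SubOpt(\theta)\le\ea$ whenever $\|\nabla\V(\theta)\|\le s_0$. The scores are bounded and $\Theta$ is bounded and convex. So there is $\chi\in(0,1)$ such that the trajectory likelihood ratio $\Lambda$ of $\pi_\theta$ to $\pi_{\theta^*}$ satisfies $\chi\Lambda\le1$ for all $\theta$. We have $\E^{\theta^*}[\Lambda Y^\theta_t]=\E^\theta Y^\theta_t=0$ and $\E^{\theta^*}(1-\chi\Lambda)^2\le\E^{\theta^*}(1-\chi\Lambda)=1-\chi$. Hence
\[
\sum_t\E^{\theta^*}Y^\theta_t=\sum_t\E^{\theta^*}[(1-\chi\Lambda)Y^\theta_t]\le\sqrt{1-\chi}\ \ea .
\]
If $\ea>0$, then by \eqref{eq:dom} we can take $s_0=(1-\sqrt{1-\chi})\ea/\kappa$. If $\ea=0$, then $Y^\theta_t=0$ almost surely under every $\pi_{\theta'}$. By \eqref{eq:dom}, $\sup\V-\inf\V\le2\kappa\|\nabla\V(\theta)\|$ for all $\theta$. So either $\V$ is constant or $\|\nabla\V\|$ is bounded away from zero, and in both cases a small $s_0$ works.

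Together with Lemma~\ref{lem:dom}, this gives $(\SubOpt(\theta)-\ea)_+\le\kappa\|\nabla\V(\theta)\|^2/s_0$ on $\Theta$. Work on the event \eqref{eq:est}. If $e_N^2\le16LT/K$, the right side of \eqref{eq:sub} is at most $8\kappa\sqrt{LT/K}$, which the first term in \eqref{eq:hqx} absorbs. Otherwise, \eqref{eq:stat} bounds the left side of \eqref{eq:sub} by $2\kappa e_N^2/s_0=o(N^{-1/2})$. For large $N$ this is smaller than the second term in \eqref{eq:hqx}.\qed

\end{document}
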